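# Minimax Screening and Selection for Additive Quantile Regression in Ultra-high Dimension with Contaminated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile screening methods are valued for their robustness, yet their theory for additive models assumes that every observation follows the model. The sure screening theorem of Li, Kong and Zerom (2023) also requires every relevant covariate to be visible marginally, with a score well above $n^{-1/4}$. We remove these requirements under a sparse Riesz condition. The data may come from any law within total variation distance $\epsilon$ of the model. A polynomial-time forward–backward procedure recovers the relevant covariates exactly once their squared norms exceed an explicit four-term threshold. Under a growth condition on the sparsity $s$, a matching lower bound shows that the threshold is minimax. Two of its terms describe contamination, and selection breaks down when $\epsilon$ is of order $1/s$. Sure screening at the same threshold needs no knowledge of $\epsilon$ or of the smoothness, and retains $O(s\log^2n)$ covariates.

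***Keywords—*** Additive model; Contamination; Minimax lower bound; Quantile regression; Sure screening; Variable selection

## 1 Introduction

Studies with far more covariates than subjects are seldom free of faulty records, and a sparse additive model for a conditional quantile is seldom exactly true. The check loss protects against large responses, but a faulty record may have faulty covariates too. We ask how weak an additive component can be and still be found when a fraction $\epsilon$ of the data does not follow the model.

Penalized methods for high dimensional additive quantile regression were studied by Kato (2011), Lv et al. (2018), Honda et al. (2019) and Sherwood and Maidman (2022). To our knowledge, their guarantees concern uncontaminated data and operate at the scale of the estimation error. For components of smoothness $d$, this is $n^{-2d/(2d+1)}$ or more in squared norm.

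Screening began with marginal rankings (Fan and Lv, 2008; He et al., 2013; Wu and Yin, 2015) and continued with forward searches (Wang, 2009; Ma et al., 2017; Honda and Lin, 2023). Honda and Lin stress that the analysis of a search must be uniform over submodels. Li, Kong and Zerom (2023) proposed the forward procedure AQFS for additive quantile models. Their Theorem 1 controls its score at a fixed submodel. Their Theorem 2 gives sure screening for a thresholded set, provided all relevant scores, the marginal ones included, are much larger than $n^{-1/4}$.

Optimal signal levels are known in Gaussian models (Comminges and Dalalyan, 2012; Butucea and Stepanova, 2017). Closest to our setting is Wahl (2014, Corollary 3), who reaches the first two terms of (1) below, with $R^2\asymp s$, by exhaustive search in uncontaminated Gaussian additive regression. Work on contamination covers support recovery in linear models (Chen, Caramanis and Mannor, 2013) and nonparametric estimation (Chen, Gao and Ren, 2016; Uppal et al., 2020; Zhao and Wan, 2023; Li and Neykov, 2026). We know of no selection threshold for contaminated additive models.

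Suppose that at most $s$ of $p$ components are nonzero and that their total roughness is at most $R$. Our threshold for the squared norm of a component is

$$
\beta_n^2=\frac{\log p}{n}+R^{\frac{2}{4d+1}}\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4d}{4d+1}}+R^{\frac{2}{2d+1}}(s\epsilon^2)^{\frac{2d}{2d+1}}+R^2(s\epsilon)^{2d}. \tag{1}
$$

The paper makes four contributions. First, we bound a cross-fitted conditional score simultaneously over all submodels the search can visit, without assuming that these submodels are additive. Second, we show that the set the algorithm returns equals the relevant set at signal level (1), with no marginal signal or moment condition. For $\epsilon=0$, $d=2$, bounded $s,R$ and polynomial $p$, this level is $n^{-8/9}$ up to a logarithm, against $n^{-1/4}$ in the AQFS theorem and $n^{-4/5}$ at the estimation scale. Third, we obtain sure screening at the same level without knowing $(d,R,\epsilon)$. Fourth, we prove that every term of (1) is necessary for exact selection, including its dependence on $s$.

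Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 The Proposed Methodology

Fix $\tau\in(0,1)$. Under the model law $P_0$, the covariate vector $\mathbf x=(X_1,\dots,X_p)^\top$ lies in $[0,1]^p$ and

$$
Y=g(\mathbf x)+U,\qquad g(\mathbf x)=\mu+\sum_{j=1}^pg_j(X_j),\qquad P_0(U\le0\mid\mathbf x)=\tau, \tag{2}
$$

with $\int_0^1g_j=0$. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$, Euclidean or operator norm. The relevant set $S^*=\{j:\|g_j\|>0\}$ has at most $s$ elements, where $s$ is known. We assume $p\ge n\ge8$.

We observe $n$ independent draws from a law $P$ on $[0,1]^p\times\mathbb R$ such that

$$
\sup_A|P(A)-P_0(A)|\le\epsilon. \tag{3}
$$

This covers arbitrary outliers in both $\mathbf x$ and $Y$ that occur with probability $\epsilon$, as well as slight misspecification of (2). The sample is divided into four folds of size $\lfloor n/4\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_4$.

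The procedure uses a spline resolution $q\in\mathbb N$ and a level $\Lambda>0$. Its constants $C_0,\dots,C_3$ and $c_0$ are specified in Section 3. Put

$$
\sigma^2=\frac{q+\log p}{n},\qquad b=s\sqrt q\,\sigma,\qquad K=C_0s,\qquad\lambda=C_3\Lambda .
$$

### 2.1 Covariate Importance Ranking

Fix an integer $r\ge2$. Let $V_q$ consist of the splines of order $r$ on $q$ equal subintervals that integrate to zero. Let $\Pi_q$ be the $L_2$ projection onto $V_q$ and $\mathbf B$ an orthonormal basis of it. Then $\dim V_q\le rq$, and a Legendre expansion on each subinterval gives

$$
\|u\|_\infty\le r\sqrt q\,\|u\|\quad(u\in V_q),\qquad\text{equivalently}\qquad\sup_t\|\mathbf B(t)\|\le r\sqrt q. \tag{4}
$$

Write $\mathbf z=(1,\mathbf B(X_1)^\top,\dots,\mathbf B(X_p)^\top)^\top$. A subscript $S$ restricts a vector or matrix to the intercept and the blocks in $S$.

We first compute a pilot fit with a sparsity–smoothness penalty, in the spirit of Meier et al. (2009). Set $L=\lceil\log_2n\rceil$, $D_0=\Pi_q$ and $D_\ell=\Pi_{2^\ell q}-\Pi_{2^{\ell-1}q}$. Let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Over functions $u=u_0+\sum_ju_j(X_j)$ with $u_0\in\mathbb R$ and $u_j\in V_{2^Lq}$, let $\tilde g$ minimize

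$$
\mathbb P_4\rho_\tau(Y-u)+\nu\,\mathrm{pen}(u),\qquad \mathrm{pen}(u)=\sum_{j=1}^p\sum_{\ell=0}^L2^{\ell/2}\|D_\ell u_j\|, \tag{5}
$$

where $\nu=C_1[\sigma+\min\{\sqrt{\Lambda/s},\,c_0/(s\sqrt q)\}]$. Let $\tilde\theta$ collect the intercept of $\tilde g$ and the coefficients of the functions $\Pi_q\tilde g_j$.

Next define

$$
\psi=\tau-I(Y<\mathbf z^\top\tilde\theta),\qquad W=\frac{I(|Y-\mathbf z^\top\tilde\theta|\le C_2b)}{2C_2b},
$$

$$
H=\mathbb P_3(W\mathbf z\mathbf z^\top),\qquad G_i=H\tilde\theta+\mathbb P_i(\psi\mathbf z),\quad i=1,2 .
$$

The matrix $H$ is the Hessian estimator of Powell (1991). The fit of a submodel $S$, and the conditional importance of a covariate $k\notin S$, are

$$
J(S)=G_{1,S}^\top H_S^{-1}G_{2,S},\qquad\widehat D_k(S)=J(S\cup\{k\})-J(S). \tag{6}
$$

A generalized inverse is used if $H_S$ is singular. Multiplying two independent estimates, a familiar device for quadratic functionals, removes a bias of order $q/n$ from the score.

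### 2.2 The Forward–Backward Algorithm

The deletion moves below follow Zhang (2011), and the exchange moves follow Shalev-Shwartz et al. (2010).

**Algorithm 1.**

**Step 1** (Initialization). If $\Lambda\ge s\sigma^2$, return $\{j:\|\tilde\theta_j\|^2>\lambda\}$. Otherwise start from the set $S=S^{(0)}$ of the $s$ covariates with the largest $\|\tilde\theta_j\|$.

**Step 2** (Local move). Make any one of the following moves that is available.

- (a) *Addition.* Add $k\notin S$ if $|S|<K$ and $\widehat D_k(S)>3\lambda$.
- (b) *Deletion.* Remove $j\in S$ if $\widehat D_j(S\setminus\{j\})<\lambda$.
- (c) *Exchange.* Replace $j\in S$ by $k\notin S$ if this raises $J$ by more than $\lambda$.

**Step 3** (Stopping). Repeat Step 2 until no move is available or $n$ moves have been made. Return $S$.

Denote the output by $\widehat S(q,\Lambda)$. Problem (5) is a second-order cone program, and each move examines $O(Kp)$ submodels. For $q\le n$ the cost is therefore polynomial in $n$ and $p$.

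### 2.3 Screening with Unknown Smoothness and Contamination

Run Algorithm 1 for all integer powers of two $q\in[1,n]$ and $\Lambda\in[1/n,1]$. Let $\widehat S_{\rm all}$ be the union of the outputs that have at most $s$ elements. By construction,

$$
|\widehat S_{\rm all}|\le s(1+\log_2n)^2 .
$$

## 3 Theoretical Properties

Fix $\kappa\ge1$. The following conditions concern $P_0$ only.

**Condition 1.** For some $d\in(1,r]$ and $R\ge1$, we have $\sum_j|g_j|_d^2\le R^2$. Here $|u|_d=\sup_{0<t<1/r}t^{-d}\|\nabla_t^ru\|_{L_2[0,1-rt]}$, and $\nabla_t^r$ is the $r$th difference with step $t$.

**Condition 2.** Given $\mathbf x$, the error $U$ has distribution function $F(\cdot\mid\mathbf x)$ and density $f(\cdot\mid\mathbf x)$. For all $t$ and $\mathbf x$,

$$
f(t\mid\mathbf x)\le\kappa,\qquad f(0\mid\mathbf x)\ge1/\kappa,\qquad|f(t\mid\mathbf x)-f(0\mid\mathbf x)|\le\kappa|t| .
$$

**Condition 3.** Whenever $|T|\le2K$, $u_0\in\mathbb R$, and the $u_j\in L_2[0,1]$ integrate to zero,

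$$
\kappa^{-1}\Big(u_0^2+\sum_{j\in T}\|u_j\|^2\Big)\le\Big\|u_0+\sum_{j\in T}u_j(X_j)\Big\|_{P_0}^2\le\kappa\Big(u_0^2+\sum_{j\in T}\|u_j\|^2\Big),
$$

where $\|\cdot\|_{P_0}$ is the $L_2(P_0)$ norm.

Condition 1 is a Besov condition. It holds with $R=O(\sqrt s)$ for the Hölder components of Li, Kong and Zerom (2023), and it places no bound on the range of $g$. Condition 2 allows heteroscedastic errors without moments. Condition 3 is the function-space form of their sparse Riesz condition.

Put $\chi=2\kappa^2$, $\Gamma=4\chi^5$, $C_0=\lceil6\Gamma^2\rceil$ and $C_2=12r^2\kappa^2C_0$. The proofs fix $C_1$ and $C_3$, and finally a small $c_0\le1$. These constants, and generic constants $c$ and $C$, depend only on $(\kappa,r)$. Call $(q,\Lambda)$ *admissible* if

$$
b\le c_0,\qquad s\epsilon q\le c_0,\qquad
\frac{\log p+\sqrt{q\log p}}{n}+s\epsilon^2q+R^2q^{-2d}+s\sigma^2b^2\le\Lambda\le1. \tag{7}
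$$

For a submodel $S$, write $m(S)=|S\,\triangle\,S^*|$ and $\mathcal E(S)=\sum_{j\in S^*\setminus S}\|\Pi_qg_j\|^2$.

**Theorem 1.** *Assume (3) and Conditions 1–3. Let $(q,\Lambda)$ be admissible with $\Lambda<s\sigma^2$. With probability at least $1-C/p$, every $S$ with $|S|\le K+1$ satisfies*

$$
\sum_{k\in S^*\setminus S}\widehat D_k(S)\ge\mathcal E(S)/\Gamma-Cm(S)\Lambda, \tag{8}
$$

$$
\sum_{j\in S\setminus S^*}\widehat D_j(S\setminus\{j\})\le\Gamma\mathcal E(S)+Cm(S)\Lambda, \tag{9}
$$

$$
-\Gamma\mathcal E(S)-Cm(S)\Lambda\le J(S)-J(S^*)\le Cm(S)\Lambda. \tag{10}
$$

The error is proportional to the number of mistakes in $S$, not to its size. This is what allows exact recovery.

**Theorem 2.** *There is a constant $C_4$ with the following property. Assume (3) and Conditions 1–3. If $(q,\Lambda)$ is admissible and $\min_{j\in S^*}\|g_j\|^2\ge C_4\Lambda$, then with probability at least $1-C/p$, Algorithm 1 makes at most $Cs\sqrt q$ moves and*

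$$
\widehat S(q,\Lambda)=S^* .
$$

From now on $p,s,R$ and $\epsilon$ may vary with $n$. Put $\bar q=(R/\beta_n)^{1/d}$.

**Theorem 3.** *There is a constant $C_5$ with the following property. Assume (3), Conditions 1–3, $\beta_n\to0$, and*

$$
\text{either}\quad s^3\bar q\,(\bar q^{3/2}+\log p)=o(n)\qquad\text{or}\qquad\epsilon^2\ge(\log p)/n. \tag{11}
$$

*If $\min_{j\in S^*}\|g_j\|\ge C_5\beta_n$, then for all large $n$,*

$$
\Pr\{\widehat S(q,\Lambda)=S^*\}\ge1-C/p\qquad\text{and}\qquad\Pr(S^*\subseteq\widehat S_{\rm all})\ge1-C/p .
$$

*The pair $(q,\Lambda)$ in the first statement is determined by $(n,p,s,d,R,\epsilon)$.*

**Remark 1.** We have $\bar q\le(R^2n)^{2/(4d+1)}$ and $\bar q\le(R^2n/\log p)^{1/(2d)}$. For bounded $s$ and $R$, Theorem 3 therefore covers every fixed $d\in(1,r]$, all $\log p=o(n)$ and all $\epsilon=o(1)$. If $R^2\asymp s$ and $\log p=n^{o(1)}$, the first alternative in (11) allows $s=n^{\alpha}$ for any $\alpha<(d-1)/(3d+2)$.

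**Remark 2.** Li, Kong and Zerom (2023) use the score $\|d_j(S)\|$, the mean square over $t$ of

$$
d_j(t\mid S)=P_0\big[\{\tau-I(Y<\bar g_S)\}I(X_j<t)\big],
$$

where $\bar g_S$ is the conditional $\tau$-quantile given the covariates in $S$. If the relevant scores are bounded below by a multiple of $v_n$, their failure probability contains $\exp(-cnv_n^4)$. It tends to zero only if $v_n\gg n^{-1/4}$.

To compare the two scales, put $\Psi(t)=\int_0^t\{F(y\mid\mathbf x)-\tau\}\,dy$, so that $(\Psi')^2\le2\kappa\Psi$ and $\Psi(t)\le\kappa t^2/2$. Take $S=S^*\setminus\{j\}$. Since $\bar g_S$ has check risk no larger than $g-g_j$,

$$
\|d_j(S)\|\le P_0\Psi'(\bar g_S-g)^2\le2\kappa P_0\Psi(-g_j)\le\kappa^3\|g_j\|^2 .
$$

At this submodel their condition thus forces $\|g_j\|^2\gg n^{-1/4}$. For $\epsilon=0$ and bounded $s,R$, Theorem 3 needs only the order $\log p/n+(\sqrt{\log p}/n)^{4d/(4d+1)}$.

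For the converse, let $\mathcal M(\beta)$ be the set of pairs $(P_0,P)$ that satisfy (2), (3) and Conditions 1–3, with $|S^*|\le s\le p$ and $\|g_j\|\ge\beta$ for all $j\in S^*$. Let $\beta_{n,1}$ be $\beta_n$ evaluated at $s=1$, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Let $\kappa\ge\max\{5,1/\Phi'(\Phi^{-1}(\tau))\}$. There is $c_1>0$ such that, if $R\le\sqrt n$ and $\beta_n\to0$, then (i) and (ii) hold for all large $n$.*

*(i) Every rule $\widehat S$ has $\sup_{\mathcal M(c_1\beta_n)}\Pr(\widehat S\ne S^*)\ge1/2$.*

*(ii) Every rule with $|\widehat S|\le\sqrt p$ has $\inf_{\mathcal M(c_1\beta_{n,1})}\Pr(S^*\subseteq\widehat S)\le p^{-1/8}$.*

*The next statement needs no assumption on $R$ or $\beta_n$.*

*(iii) If $s\ge5$ and $s\epsilon\ge4$, then every rule has $\sup_{\mathcal M(\beta)}\Pr(\widehat S\ne S^*)\ge1/2$ for every $n$ and every $\beta>0$.*

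**Remark 3.** Where Theorems 3 and 4 both apply, (1) is the minimax threshold for exact selection, with no logarithmic gap. It is also the threshold for sure screening when $s$ is bounded or the first two terms dominate. For $R^2\asymp s$, the contamination terms are $s\epsilon^{4d/(2d+1)}$ and $s(s\epsilon)^{2d}$, and they cross at $\epsilon\asymp s^{-(2d+1)/(2d-1)}$.

## 4 Concluding Remarks

We have determined how sampling noise, smoothness, sparsity and contamination together limit variable selection in additive quantile regression, and have attained the limit in polynomial time.

The results concern Algorithm 1, not AQFS in its original form. They use a Riesz condition, which Li, Kong and Zerom impose only for their selection step. Our constants depend on $\kappa$ and have not been calibrated numerically. The contaminated observations are independent draws, so an adversary who inspects the sample is not covered.

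Sharpness refers to Conditions 1–3. The contamination terms may be smaller for Hölder components or weakly dependent designs. Outside (11), Theorem 2 still applies to admissible pairs, but we do not claim that it is optimal. We also leave open whether retaining many more than $s$ covariates can reduce the dependence on $s$.

## Appendix A: Proofs of Theorems 1–4

Let $\theta^*$ collect $\mu$ and the coefficients of the $\Pi_qg_j$. Put $\delta=\tilde\theta-\theta^*$ and $\varrho^2=s\sigma^2+\Lambda$. Expectations under $P$ and $P_0$ hold $\tilde\theta$ fixed. We use (3) and Jackson's inequality for splines (DeVore and Lorentz, 1993, Chapter 7) in the forms

$$
|(P-P_0)\phi|\le2\epsilon\|\phi\|_\infty,\qquad\|g_j-\Pi_qg_j\|\le C|g_j|_d\,q^{-d}. \tag{A.1}
$$

Lemma 1 records Talagrand's inequality in the form of Massart (2000), and the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Lemmas 2–4 are proved in Appendix B.

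**Lemma 1.** *Let $\mathbb P$ be the empirical measure of one fold, and let $t\ge1$.*

*(a) Let $Z=\sup_\phi|(\mathbb P-P)\phi|$ over a separable class with $\|\phi\|_\infty\le M$ and $P\phi^2\le v$. With probability at least $1-e^{-t}$, $Z\le C(\mathrm EZ+\sqrt{vt/n}+Mt/n)$. In particular, a random vector with $\|\zeta\|\le M$ satisfies, with the same probability,*

$$
\|(\mathbb P-P)\zeta\|\le C\Big(\sqrt{P\|\zeta\|^2/n}+\sqrt{\|P\zeta\zeta^\top\|\,t/n}+Mt/n\Big).
$$

*(b) If a random symmetric $k\times k$ matrix satisfies $0\preceq Z\preceq MI$, then with probability at least $1-2ke^{-t}$, $\|(\mathbb P-P)Z\|\le C(\sqrt{M\|PZ\|t/n}+Mt/n)$.*

**Lemma 2.** *Under (3), (7) and Conditions 1–3, with probability at least $1-1/p$,*

$$
\|\delta\|+\|\mathbf z^\top\delta\|_{P_0}\le C\varrho,\qquad\|\mathbf z^\top\delta\|_\infty\le C\sqrt{sq}\,\varrho .
$$

**Lemma 3.** *Put $e=H\delta+P(\psi\mathbf z)$. Under the assumptions of Theorem 1, there is an event of probability at least $1-C/p$, determined by folds 3 and 4, on which the following holds. For every $|T|\le2K$, the eigenvalues of $H_T$ lie in $[1/\chi,\chi]$, and $\|e_T\|^2\le C\Lambda$.*

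**Lemma 4.** *Let $k\ge2$ be an integer and $M=k^2$. There is a law of $(X_0,\dots,X_M)$ with uniform marginals that satisfies the inequalities of Condition 3, for all $T$, with constant $5$, and has the following property. If $h(1-t)=-h(t)$ for all $t$, then $\Delta=\sum_{l=1}^Mh(X_l)-kh(X_0)$ satisfies*

$$
\mathrm E|\Delta|\le2\int_0^1|h|,\qquad\Pr(\Delta\ne0)\le M^{-1}\min\{1,\,2\,\mathrm{Leb}(h\ne0)\}.
$$

**Proof of Theorem 1.** Condition on folds 3 and 4, on the event of Lemma 3. Then

$$
G_i=v^*+e+\xi_i,\qquad v^*=H\theta^*,\qquad\xi_i=(\mathbb P_i-P)(\psi\mathbf z),
$$

and $\xi_1,\xi_2$ are independent. The assertions are trivial for $S=S^*$. Fix $S$ with $m=m(S)\ge1$ and put $T=S\cup S^*$, so that $m\le|T|\le2K$.

*Step 1: one bilinear form.* Let $A\succeq0$ be a fixed matrix supported on $T$ and the intercept, with $\|A\|\le C$ and rank at most $rqm$. Put $t=3m\log p$.

By (4), (A.1) and Condition 3, $\|\psi\mathbf z_T\|\le C\sqrt{sq}$ and $\|P(\psi^2\mathbf z_T\mathbf z_T^\top)\|\le\kappa+Cs\epsilon q\le C$. Also $sqt\le Cb^2n\le Cn$. Lemma 1(a) therefore gives each of the bounds

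$$
\|A\xi_2\|\le C\frac{\sqrt{qm}+\sqrt t}{\sqrt n},\qquad|w^\top\xi_i|\le C\|w\|\sqrt{t/n}
$$

with probability at least $1-e^{-t}$, for any fixed $w$ with the same support.

Apply the second bound with $w=A\bar G$, where $\bar G=v^*+e$. Apply it also to $\xi_1$ with $w=A\xi_2$, conditionally on $\xi_2$. Since $\|A\bar G\|^2\le C\bar G^\top A\bar G$, with probability at least $1-4e^{-t}$ we have

$$
|\bar G^\top A(\xi_1+\xi_2)|\le\tfrac12\bar G^\top A\bar G+Cm\Lambda,\qquad|\xi_1^\top A\xi_2|\le C\frac{\sqrt{qmt}+t}{n}\le Cm\Lambda .
$$

As $e^\top Ae\le C\Lambda$, it follows that

$$
\tfrac14v^{*\top}Av^*-Cm\Lambda\le G_1^\top AG_2\le3v^{*\top}Av^*+Cm\Lambda. \tag{A.2}
$$

*Step 2: four choices of $A$.* Pad all inverses with zeros, and define

$$
A_1=\sum_{k\in S^*\setminus S}(H_{S\cup\{k\}}^{-1}-H_S^{-1}),\qquad A_2=\sum_{j\in S\setminus S^*}(H_S^{-1}-H_{S\setminus\{j\}}^{-1}),
$$

$$
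A_3=H_T^{-1}-H_{S^*}^{-1},\qquad A_4=H_T^{-1}-H_S^{-1}.
$$

By block inversion, each is positive semidefinite with rank at most $rqm$. Every Schur complement within $H_T$ has eigenvalues in $[1/\chi,\chi]$.

Let $O$ denote the coordinates of the blocks in $S^*\setminus S$, without the intercept. Let $\Sigma$ be the Schur complement of $H_S$ in $H_T$. For a vector $v$, put $y=v_O-H_{OS}H_S^{-1}v_S$ and $\gamma=H_S^{-1}v_S$. Block inversion gives

$$
v^\top A_1v=\sum_{k\in S^*\setminus S}y_k^\top\Sigma_{kk}^{-1}y_k,\qquad v^\top A_2v\le\chi\sum_{j\in S\setminus S^*}\|\gamma_j\|^2,\qquad v^\top A_4v=y^\top\Sigma^{-1}y .
$$

These formulas and $A_3\preceq H_T^{-1}$ show that all four matrices have bounded norm.

For $v=v^*$ we have $y=\Sigma\theta_O^*$ and $\gamma=\theta_S^*+H_S^{-1}H_{SO}\theta_O^*$. Since $\|\theta_O^*\|^2=\mathcal E(S)$,

$$
v^{*\top}A_1v^*\ge\chi^{-3}\mathcal E(S),\quad v^{*\top}A_2v^*\le\chi^5\mathcal E(S),\quad v^{*\top}A_3v^*=0,\quad v^{*\top}A_4v^*\le\chi\mathcal E(S).
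$$

Now (A.2) gives (8) and (9). It also gives (10), because $J(S)-J(S^*)=G_1^\top(A_3-A_4)G_2$.

At most $p^m$ sets have $m(S)=m$. The total conditional failure probability is thus at most $16\sum_{m\ge1}p^{-2m}\le C/p$. ∎

**Proof of Theorem 2.** Put $\eta=1/\{4(1+\Gamma^2)\}$. Choose $C_3\ge1$ so large that the error terms in Theorem 1 are at most $\eta\lambda m(S)$, and that Lemma 2 gives $\|\delta\|^2\le\lambda$ whenever $\Lambda\ge s\sigma^2$. By (A.1), $\|\theta_j^*\|^2\ge\|g_j\|^2-C\Lambda$. So for large $C_4$,

$$
\|\theta_j^*\|^2>4\Gamma\lambda\qquad(j\in S^*). \tag{A.3}
$$

If $\Lambda\ge s\sigma^2$, then (A.3) and $\|\delta\|^2\le\lambda$ show that Step 1 of the algorithm returns $S^*$. Suppose that $\Lambda<s\sigma^2$, and work on the events of Lemma 2 and Theorem 1.

*Step 1: termination.* Match each $j\in S^*\setminus S^{(0)}$ with a different $j'\in S^{(0)}\setminus S^*$. Then $\|\theta_j^*\|\le\|\delta_j\|+\|\delta_{j'}\|$, so $\mathcal E(S^{(0)})\le Cs\sigma^2$.

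Every move raises $J(S)-2\lambda|S|$ by more than $\lambda$. By (10), the total rise is at most $Cs(\sigma^2+\lambda)$. Since $\sigma^2\le\sqrt q\,\Lambda$, there are at most $Cs\sqrt q\le Cc_0\sqrt n<n$ moves. The algorithm therefore ends at a set $S$ where no move is available.

*Step 2: every $k\in S^*\setminus S$ has $\widehat D_k(S)\le3\lambda$.* This is immediate if $|S|<K$. Let $|S|=K$, and suppose that the largest of these scores is $D>3\lambda$, attained at $k$. Put $S'=S\cup\{k\}$.

No exchange is available, so each $j\in S\setminus S^*$ has $\widehat D_j(S'\setminus\{j\})\ge D-\lambda\ge2D/3$. There are at least $K/2$ such $j$. Apply (9) to $S'$ and then (8) to $S$:

$$
KD/3\le\Gamma\mathcal E(S)+2K\eta\lambda\le\Gamma^2sD+2(1+\Gamma^2)K\eta\lambda\le KD/6+K\lambda/2 .
$$

Hence $D\le3\lambda$, a contradiction.

*Step 3: no mistakes remain.* Put $m=m(S)$ and $m_1=|S^*\setminus S|$. Step 2 and (8) give $\mathcal E(S)\le\Gamma(3m_1+\eta m)\lambda$. No deletion is available, so (9) gives

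$$
m-m_1\le\Gamma^2(3m_1+\eta m)+\eta m=3\Gamma^2m_1+m/4 .
$$

Thus $\eta m\le m_1$ and $\mathcal E(S)\le4\Gamma\lambda m_1$. By (A.3), $m_1=0$, and then $m=0$. ∎

**Proof of Theorem 3.** Let $\pi_1,\dots,\pi_4\le1$ be the four terms of (1) divided by $\beta_n^2$. Direct substitution gives $R^2\bar q^{-2d}=\beta_n^2$ and

$$
\frac{\sqrt{\bar q\log p}}{n\beta_n^2}=\pi_2^{\frac{4d+1}{4d}},\qquad\frac{s\epsilon^2\bar q}{\beta_n^2}=\pi_3^{\frac{2d+1}{2d}},\qquad s\epsilon\bar q=\pi_4^{\frac1{2d}}. \tag{A.4}
$$

Since $\bar q\to\infty$, we can take a power of two $q\in(c_0\bar q/4,c_0\bar q/2]$ with $q\ge1$. Then $s\epsilon q\le c_0/2$, and the first three summands in (7) total at most $C\beta_n^2$.

Under the first alternative in (11), $b\to0$ and

$$
s\sigma^2b^2\le2\,\frac{s^3q(q^{3/2}+\log p)}{n}\cdot\frac{\sqrt q+\log p}{n}=o(\beta_n^2).
$$

Under the second, $\sigma^2\le2q\epsilon^2$. Hence $b\le\sqrt2\,s\epsilon q\le c_0$ and $s\sigma^2b^2\le2s\epsilon^2q\le2\beta_n^2$.

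In both cases some power of two $\Lambda\le C\beta_n^2$ makes $(q,\Lambda)$ admissible for large $n$. Admissibility implies $q\le n$ and $\Lambda\ge1/n$, so the pair belongs to the grid of Section 2.3. Theorem 2 gives both claims. ∎

**Proof of Theorem 4.** Let $U\sim N(-\Phi^{-1}(\tau),1)$ be independent of $\mathbf x$, so that Condition 2 holds. Fix a smooth odd function $\varphi$, supported inside $(-1/2,1/2)$, with $\int\varphi^2=1$. Put $\beta=c_1\beta_n$ and $q=\lceil16\bar q\rceil$. By Remark 1 and $R\le\sqrt n$, we have $q\le17n$. Also $\beta q^d\le Cc_1R$.

The bound $\|\nabla_t^ru\|\le\min(2^r\|u\|,t^r\|u^{(r)}\|)$ shows that

$$
|u|_d\le Cq^d\|u\|\qquad\text{whenever}\quad\|u^{(r)}\|\le Cq^r\|u\|. \tag{A.5}
$$

Let $P_\emptyset$ be the law with independent uniform covariates and $Y=U$. For any rule with $|\widehat S|\le\sqrt p$, some $j$ satisfies

$$
P_\emptyset^n(j\in\widehat S)\le p^{-1/2}. \tag{A.6}
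$$

At least one $\pi_i$ is at least $1/4$, which leaves two cases.

*Case 1: $\max(\pi_1,\pi_2)\ge1/4$.* We use the mixture method of Ingster and Suslina (2003). Take independent uniform covariates and $P=P_0$, with the single nonzero component

$$
g_j(t)=g_\varsigma(t)=\beta\sum_{i=1}^q\varsigma_i\varphi(qt-i+1/2),\qquad\varsigma\in\{-1,1\}^q .
$$

Then $\|g_j\|=\beta$, and Condition 1 holds by (A.5) for small $c_1$. Let $\mathcal L$ be the likelihood ratio of the sample against $P_\emptyset^n$, averaged over $\varsigma$. For independent uniform sign vectors $\varsigma,\varsigma'$,

$$
P_\emptyset^n\mathcal L^2=\mathrm E\Big(\int_0^1e^{g_\varsigma g_{\varsigma'}}\Big)^n=\mathrm E\Big(a_0+\frac{a_1}{q}\sum_i\varsigma_i\varsigma_i'\Big)^n .
$$

Here $a_0=\int_{-1/2}^{1/2}\cosh(\beta^2\varphi^2)\in[1,e^{C\beta^4}]$ and $a_1=\int\sinh(\beta^2\varphi^2)\le C\beta^2$. Using $\log\cosh t\le\min(t,t^2/2)$ for $t\ge0$, together with $q\le17n$ and $\beta\le1$, we obtain

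$$
P_\emptyset^n\mathcal L^2\le e^{Cn\beta^4}\cosh^q(Cn\beta^2/q)\le\exp\{C\min(n\beta^2,n^2\beta^4/q)\}.
$$

By (A.4), this is at most $p^{1/4}$ for small $c_1$. By (A.6) and the Cauchy–Schwarz inequality, some $\varsigma$ has $\Pr(j\in\widehat S)\le p^{-1/8}$.

This also gives (i) in Case 1. Indeed, replacing outputs of size greater than one by $\emptyset$ does not change the probability of selecting a singleton exactly.

*Case 2: $\max(\pi_3,\pi_4)\ge1/4$.* By (A.4), for small $c_1$,

$$
s\epsilon^2q\ge16\beta^2\qquad\text{or}\qquad s\epsilon q\ge8. \tag{A.7}
$$

Put $k=1$ if $s\le4$ and $k=\lfloor\sqrt{s-1}\rfloor$ otherwise. Then $M=k^2\ge s/4$. Define

$$
h(t)=k^{-1}\beta\sqrt q\,\varphi\{q(t-1/2)\}.
$$

It satisfies $\|h\|=\beta/k$, $\mathrm{Leb}(h\ne0)\le1/q$ and $\int|h|\le\beta/\sqrt{Mq}$. By (A.7),

$$
\min\Big\{\frac{2\beta}{\sqrt{Mq}},\frac{2}{Mq}\Big\}\le\epsilon. \tag{A.8}
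$$

If two of our models share a design and their quantile functions differ by $\Delta$, their total variation distance is at most $\mathrm E\min(1,|\Delta|)$.

Suppose $s\le4$. Take independent uniform covariates and $g=h(X_j)$, with $j$ as in (A.6). By (A.8), $P=P_\emptyset$ satisfies (3), so the conclusions of Case 1 hold again. Both cases applied with $s=1$ prove (ii).

Suppose $s\ge5$. Give $M+1\le s$ covariates the law of Lemma 4, and let the others be independent uniforms. Consider the quantile functions

$$
g^{[0]}=2\beta\sqrt{12}\sum_{l=1}^M(X_l-1/2),\qquad g^{[1]}=g^{[0]}+\sum_{l=1}^Mh(X_l)-kh(X_0).
$$

All their nonzero components have norm at least $\beta$, and $X_0$ is relevant only for $g^{[1]}$. Linear functions have zero seminorm. So the total squared roughness is at most $2M|h|_d^2\le C\beta^2q^{2d}\le R^2$.

By Lemma 4 and (A.8), the two laws are within distance $\epsilon$. The first is therefore a valid sampling law for both models. Any rule errs with probability at least $1/2$ in one of them, which completes (i).

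For (iii), use the same pair with any $\beta$ and $h(t)=k^{-1}\beta\sqrt{12}\,(t-1/2)$. Both models have zero roughness, and their distance is at most $1/M\le4/s\le\epsilon$. ∎

## Appendix B: Proofs of Lemmas 2–4

**Proof of Lemma 2.** We localize by convexity, as in van de Geer (2008). For an additive spline $u$, put

$$
N(u)=|u_0|+\mathrm{pen}(u),\qquad\|u\|_+^2=u_0^2+\sum_j\|u_j\|^2 .
$$

By (4) and Condition 3, $\|u\|_\infty\le r\sqrt q\,N(u)$ and $\|u\|_{P_0}\le\sqrt\kappa\,N(u)$.

Following Bickel et al. (2009), sort the components by norm and cut them into blocks of size $K$, with the intercept in the first block. The $\|\cdot\|_+$ norms of the later blocks sum to at most $N(u)/\sqrt K$. Condition 3, applied to each block, gives

$$
\kappa^{-1/2}\|u\|_+-2\sqrt{\kappa/K}\,N(u)\le\|u\|_{P_0}\le\sqrt\kappa\,\{\|u\|_++N(u)/\sqrt K\}. \tag{B.1}
$$

Let $g^\circ=\mu+\sum_j\Pi_{2^Lq}g_j$ and $\phi_u=\rho_\tau(Y-g^\circ-u)-\rho_\tau(Y-g^\circ)$, so that $|\phi_u|\le|u|$. Fix a radius $a>0$.

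*Step 1: the empirical process.* Let $Z=\sup_{N(u)\le a}|(\mathbb P_4-P)\phi_u|$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathrm EZ\le4a\,\mathrm E\max_\zeta\|\mathbb P_4(\varsigma\zeta)\|$. Here $\varsigma$ is an independent random sign. The vector $\zeta$ ranges over the constant $1$ and the vectors $2^{-\ell/2}\mathbf B^{(\ell)}(X_j)$, where $\mathbf B^{(\ell)}$ is an orthonormal basis of the range of $D_\ell$.

There are at most $p^2$ such vectors. Each has $\|\zeta\|\le r\sqrt q$ and $\|P\zeta\zeta^\top\|\le\kappa+2r^2\epsilon q\le C$. Integrating the union of the tail bounds in Lemma 1(a), and using $q\log p\le n$, gives $\mathrm EZ\le C\sigma a$.

Moreover, $P\phi_u^2\le Ca^2$ and $\|\phi_u\|_\infty\le r\sqrt q\,a$. Lemma 1(a) with $t=\log p$ therefore gives $Z\le C\sigma a$ with probability at least $1-1/p$.

*Step 2: curvature.* Put $\omega=g^\circ-g$. By (A.1) and (7), $\|\omega\|_{P_0}\le CR(nq)^{-d}\le C\sigma$. The function $\Psi$ of Remark 2 is the conditional mean of $\rho_\tau(U-t)-\rho_\tau(U)$. By Condition 2, $\Psi'$ is $\kappa$-Lipschitz and $\Psi(t)\ge ct^2/(1+|t|)$. Thus

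$$
P_0\phi_u=P_0\{\Psi(u+\omega)-\Psi(\omega)\}\ge P_0\Psi(u)-\kappa\|\omega\|_{P_0}\|u\|_{P_0}.
$$

For $N(u)\le a$ we also have $|(P-P_0)\phi_u|\le2r\epsilon\sqrt q\,a$. By (7), $\nu\ge C_1(\sigma+\epsilon\sqrt q)$. We can therefore choose $C_1$, independently of $a$, so that on the event of Step 1,

$$
\mathbb P_4\phi_u\ge\frac{c\|u\|_{P_0}^2}{1+\sqrt q\,a}-\frac{\nu a}{4}\qquad\text{whenever }N(u)\le a. \tag{B.2}
$$

*Step 3: localization.* Take $a=C_*\sqrt s\,\varrho$. The definition of $\nu$ and $b\le c_0$ give

$$
\nu(1+\sqrt q\,a)\le2C_1(C_*^{-1}+c_0)\,a/s. \tag{B.3}
$$

By (A.1), for large $C_*$,

$$
\sum_j\sum_{\ell\ge1}2^{\ell/2}\|D_\ell g_j\|\le C\sqrt s\,Rq^{-d}\le a/8 .
$$

Put $N_1(u)=|u_0|+\sum_{j\in S^*}\|D_0u_j\|$. The triangle inequality in each group gives

$$
\mathrm{pen}(g^\circ+u)-\mathrm{pen}(g^\circ)\ge N(u)-2N_1(u)-a/4 .
$$

So when $N(u)=a$, the objective (5) at $g^\circ+u$ minus its value at $g^\circ$ is at least

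$$
\frac{c\|u\|_{P_0}^2}{1+\sqrt q\,a}+\nu\{a/2-2N_1(u)\}.
$$

This is positive if $N_1(u)<a/4$. Otherwise $\|u\|_+\ge a/\sqrt{32s}$, and (B.1) with $K\ge512\kappa^2s$ gives $\|u\|_{P_0}^2\ge ca^2/s$. Since $N_1(u)\le a$, the display is again positive by (B.3), once $C_*$ is large and $c_0$ is small.

By convexity, $\tilde u=\tilde g-g^\circ$ has $N(\tilde u)<a$. Minimality gives $\mathbb P_4\phi_{\tilde u}\le\nu a$. Then (B.2) and (B.3) yield $\|\tilde u\|_{P_0}\le Ca/\sqrt s$, and (B.1) yields $\|\tilde u\|_+\le C\varrho$.

Projecting each component onto $V_q$ turns $\tilde u$ into $\mathbf z^\top\delta$ and increases neither $N$ nor $\|\cdot\|_+$. The claims now follow from (B.1) and (4). ∎

**Proof of Lemma 3.** Condition on fold 4, on the event of Lemma 2. Put $\Delta=\mathbf z^\top\delta$ and $\omega=\mathbf z^\top\theta^*-g$. Since $\Lambda<s\sigma^2$,

$$
\|\Delta\|_\infty\le Cb,\quad\|\Delta\|_{P_0}^2\le Cs\sigma^2=\frac{Cb^2}{sq},\quad\|\omega\|_{P_0}\le CRq^{-d}\le\frac{Cb}{\sqrt{sq}},\quad s\epsilon q\le b. \tag{B.4}
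$$

Under $P_0$ the residual is $U-\Delta-\omega$. Put $w=f(0\mid\mathbf x)$ and $\bar w=P_0(W\mid\mathbf x)$. Condition 2 gives $\bar w\le\kappa$ and

$$
|\bar w-w|\le C(b+|\omega|),\qquad|P_0(\psi\mid\mathbf x)+w\Delta|\le\kappa|\omega|+\kappa\Delta^2/2. \tag{B.5}
$$

Below, $u=\mathbf z_T^\top v$ for a unit vector $v$ and $|T|\le2K$. Thus $\|u\|_\infty^2\le3r^2Kq$ and $\|u\|_{P_0}^2\le\kappa$.

*Step 1: eigenvalues.* We have $P_0(wu^2)\in[\kappa^{-2},\kappa^2]$. By (B.4) and (B.5),

$$
|P_0\{(\bar w-w)u^2\}|\le Cb+C\|\omega\|_{P_0}\|u\|_{P_0}\|u\|_\infty\le Cb .
$$

By (A.1), (B.4) and the choice of $C_2$,

$$
|(P-P_0)(Wu^2)|\le\frac{3r^2Kq\epsilon}{C_2b}\le\frac{1}{4\kappa^2}.
$$

Apply Lemma 1(b) to $W\mathbf z_T\mathbf z_T^\top$ with $M=Csq/b$ and $t=(2K+3)\log p$. Then $Mt/n\le Cb$, and the dimension is at most $Cp$. A union bound gives $\|(\mathbb P_3-P)(W\mathbf z_T\mathbf z_T^\top)\|\le C\sqrt b$ for all $T$, with probability at least $1-C/p$. For small $c_0$, the three errors total at most $1/(2\kappa^2)$. This proves the eigenvalue bounds.

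*Step 2: the remainder.* Write

$$
e=P_0\{(W\Delta+\psi)\mathbf z\}+(P-P_0)\{(W\Delta+\psi)\mathbf z\}+(\mathbb P_3-P)(W\Delta\mathbf z).
$$

By (B.4) and (B.5), $|P_0(W\Delta+\psi\mid\mathbf x)|\le C(b|\Delta|+|\omega|)$. Testing against $u$ shows that the first term, restricted to $T$, has squared norm at most $C(s\sigma^2b^2+R^2q^{-2d})$.

Since $|W\Delta+\psi|\le C$, the restricted second term has squared norm at most $Cs\epsilon^2q$.

For the third term, each block $\mathbf z_j$, including the intercept, satisfies $\|W\Delta\mathbf z_j\|\le C\sqrt q$ and

$$
P\|W\Delta\mathbf z_j\|^2\le Cq\big(\|\Delta\|_{P_0}^2/b+\epsilon\big)\le Cb/s .
$$

Apply Lemma 1(a) to every block with $t=2\log p$. With probability at least $1-C/p$, the restriction of the third term to any $T$ has squared norm at most

$$
Cs\Big\{\frac{b\log p}{sn}+\frac{q\log^2p}{n^2}\Big\}\le C\,\frac{\log p}{n}.
$$

Adding the three bounds and using (7) gives $\|e_T\|^2\le C\Lambda$. ∎

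**Proof of Lemma 4.** Draw $X_0$ uniformly. Independently of it, choose one of two regimes.

- With probability $1-1/M$, order $1,\dots,M$ at random. Set the first $k$ variables equal to $X_0$. Split the remaining $k(k-1)$ variables into consecutive pairs, and give the pairs the values $(V_i,1-V_i)$ for new independent uniforms $V_i$.
- With probability $1/M$, set $X_1=\dots=X_M=V$ for a new uniform $V$.

All marginals are uniform. In the first regime $\Delta=0$, and in the second $\Delta=Mh(V)-kh(X_0)$. Both bounds on $\Delta$ follow.

It remains to verify the Riesz inequalities. Let $u$ and $v$ integrate to zero, and put $\check v(t)=v(1-t)$. Two distinct indices $l,l'\ge1$ both copy $X_0$ with probability

$$
\alpha=\Big(1-\frac1M\Big)\frac{k(k-1)}{M(M-1)}\le\frac1M,
$$

and they are paired with the same probability. Hence, with the $L_2[0,1]$ inner product,

$$
\mathrm E\,u(X_0)v(X_l)=\frac{1-1/M}{k}\langle u,v\rangle,\qquad\mathrm E\,u(X_l)v(X_{l'})=\Big(\frac1M+\alpha\Big)\langle u,v\rangle+\alpha\langle u,\check v\rangle .
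$$

Split each component into its odd and even parts about $1/2$. Cross terms between the two kinds vanish. On each kind, the second moment of the sum is $\sum_{l,l'}\Omega_{ll'}\langle u_l,u_{l'}\rangle$, where

$$
\Omega_{ll}=1,\qquad\Omega_{0l}=(1-1/M)/k,\qquad\Omega_{ll'}=\gamma\quad(l\ne l',\ l,l'\ge1).
$$

Here $\gamma=1/M$ for odd parts and $\gamma=1/M+2\alpha$ for even parts.

The eigenvalues of $\Omega$ are $1-\gamma\in[1/4,1]$ and those of

$$
\begin{pmatrix}1&1-1/M\\1-1/M&1+y\end{pmatrix},\qquad y=(M-1)\gamma\in[3/4,3].
$$

This matrix has trace $2+y\le5$ and determinant at least $y$. Its smaller eigenvalue is therefore at least $y/(2+y)\ge3/11$. All eigenvalues of $\Omega$ lie in $[1/5,5]$, and constants are orthogonal to all components. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 1705–1732.

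Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.*, 11, 2321–2357.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.*, 10, 3752–3774.

Chen, Y., Caramanis, C. and Mannor, S. (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, 40, 2667–2696.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 70, 849–911.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Statist.*, 41, 342–369.

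Honda, T., Ing, C.-K. and Wu, W.-Y. (2019). Adaptively weighted group Lasso for semiparametric quantile regression models. *Bernoulli*, 25, 3311–3338.

Honda, T. and Lin, C.-T. (2023). Forward variable selection for ultra-high dimensional quantile regression models. *Ann. Inst. Statist. Math.*, 75, 393–424.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kato, K. (2011). Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, D., Kong, Y. and Zerom, D. (2023). Nonparametric screening for additive quantile regression in ultra-high dimension. arXiv:2311.03769.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Lv, S., Lin, H., Lian, H. and Huang, J. (2018). Oracle inequalities for sparse additive quantile regression in reproducing kernel Hilbert space. *Ann. Statist.*, 46, 781–813.

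Ma, S., Li, R. and Tsai, C.-L. (2017). Variable screening via quantile partial correlation. *J. Amer. Statist. Assoc.*, 112, 650–663.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 28, 863–884.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.*, 37, 3779–3821.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2807–2832.

Sherwood, B. and Maidman, A. (2022). Additive nonlinear quantile regression in ultra-high dimension. *J. Mach. Learn. Res.*, 23(63), 1–47.

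Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Uppal, A., Singh, S. and Póczos, B. (2020). Robust density estimation under Besov IPM losses. arXiv:2004.08597.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36, 614–645.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.*, 104, 1512–1524.

Wu, Y. and Yin, G. (2015). Conditional quantile screening in ultrahigh-dimensional heterogeneous data. *Biometrika*, 102, 65–76.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory*, 57, 4689–4708.

Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
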